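# A Short Proof of a Corrected Convergence Theorem for a Newton-Like Method Without Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros (2006) stated a semilocal convergence theorem for a Newton-like method in Banach space that uses approximate right inverses of a $p$-Hölder derivative. The theorem is false as printed, so we prove a corrected version. One induction on nested balls gives existence of a solution, convergence and error bounds. For $0<p\le1$ the smallness condition on the initial residual is unchanged, and the radius and error bound are replaced by sharp ones. The original uniqueness radius is recovered when the derivative at the starting point is injective, apart from a boundary case in which that point is already a solution.

**AMS Subject Classification:** 65J15, 65H10, 47J25

**Key Words:** approximate right inverse, Hölder derivative, nested balls, semilocal convergence, uniqueness

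## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be continuously Fréchet differentiable. We consider the equation

$$F(x)=0 \tag{1.1}$$

and the iteration

$$x_{n+1}=x_n-G(x_n)F(x_n)\qquad(n\ge0,\ x_0\in D), \tag{1.2}$$

in which $G(x)\in L(Y,X)$ is an approximate right inverse of $F'(x)$.

For Lipschitz derivatives, the convergence of (1.2) was studied by Jerome [4]; see also [2]. Exact inverses are covered by Mysovskikh's theorem (see [5]), and exact solutions of an underdetermined linearized equation by Polyak [6]. For exact steps and $p=1$, the sums that serve as our error bounds appear in Polyak and Tremba [7, Theorem 4]. Argyros [1, Theorem 2.1] stated an extension of Jerome's result to $p$-Hölder derivatives and added a uniqueness assertion.

That theorem cannot be proved as printed. Its radius is too small for $p<1$, and the ball may contain no solution. Its error bound at $n=0$ and its uniqueness assertion fail even for $p=1$. We give counterexamples in Remark 2.4. Theorem 2.1 is a corrected statement, which for $p=1$ yields every other printed conclusion under the printed hypotheses (Remark 2.2).

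The convergence argument of [1] has three stages: a recurrence for the residuals, a summation that keeps the iterates in the domain, and another summation for the Cauchy property. The same stages occur in the proof of [7, Theorem 3]. We keep the classical one-step residual estimate and replace the rest by one inclusion of balls. The device is not new. It is a familiar form of Kantorovich's majorant principle [5], close to Pták's nondiscrete induction [8] and to the invariant sets of Ferreira and Svaiter [3]. Here it makes the proof both shorter and sharp.

For uniqueness we apply the convergence statement a second time, to a damped exact inverse. This justifies the contraction estimate attempted in [1]. That part is a repair, and it is not shorter than the printed argument.

## 2. Semilocal Analysis of Method (1.2)

We write $\overline U(x,\rho)$ for the closed ball with center $x$ and radius $\rho$, and we set $0^0=1$.

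**Theorem 2.1.** *Let $a,b,c\ge0$, $p\in[0,1]$ and $q\ge p$. Suppose that for all $x,y\in D$*

$$\|F'(x)-F'(y)\|\le a\|x-y\|^p, \tag{2.1}$$

$$\|F'(x)G(x)-I\|\le\varepsilon(x):=b\|F(x)\|^q,\qquad\|G(x)\|\le c. \tag{2.2}$$

*Given $x_0\in D$, define*

$$t_0=\|F(x_0)\|,\qquad\kappa=bt_0^{q-p}+\frac{ac^{1+p}}{1+p},\qquad t_{n+1}=\kappa t_n^{1+p},\qquad\rho_n=c\sum_{k\ge n}t_k, \tag{2.3}$$

*and suppose that*

$$\theta:=\kappa t_0^p<1,\qquad\overline U(x_0,\rho_0)\subseteq D. \tag{2.4}$$

(i) *The iterates (1.2) are well defined, lie in $\overline U(x_0,\rho_0)$, and converge to a solution $x^*$ of (1.1) in that ball. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le c\|F(x_n)\|,\qquad\|F(x_n)\|\le t_n,\qquad\|x_n-x^*\|\le\rho_n. \tag{2.5}$$

(ii) *Suppose also that $F'(x)$ is injective for every $x$ in $S=\{x\in D:\varepsilon(x)<1\}$. Let $r_0\ge0$ satisfy*

$$\frac{ca}{1+p}\,r_0^p+bt_0^q\le1, \tag{2.6}$$

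*with strict inequality if $t_0=0$. Then (1.1) has at most one solution in $D\cap\overline U(x_0,r_0)$. In particular, if $r_0\ge\rho_0$, then $x^*$ is the only solution there.*

*Proof.* Integrating (2.1) along a segment gives

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac a{1+p}\|y-x\|^{1+p}\qquad(x,y\in D). \tag{2.7}$$

(i) Since $\theta<1$, we have $t_{n+1}\le\theta t_n$ for all $n$, so the $\rho_n$ are finite and tend to $0$. Suppose, as is true for $n=0$, that

$$B_n:=\overline U(x_n,\rho_n)\subseteq D\qquad\text{and}\qquad\|F(x_n)\|\le t_n.$$

Then

$$\|x_{n+1}-x_n\|\le c\|F(x_n)\|\le ct_n=\rho_n-\rho_{n+1},$$

so $B_{n+1}\subseteq B_n$. Since $F(x_n)+F'(x_n)(x_{n+1}-x_n)=[I-F'(x_n)G(x_n)]F(x_n)$, estimates (2.2) and (2.7) give

$$\|F(x_{n+1})\|\le bt_n^{1+q}+\frac a{1+p}(ct_n)^{1+p}\le\kappa t_n^{1+p}=t_{n+1}. \tag{2.8}$$

This closes the induction. The closed balls $B_n$ are nested and their radii tend to $0$, so they have a common point $x^*$. Thus $\|x_n-x^*\|\le\rho_n\to0$ and $F(x^*)=\lim F(x_n)=0$.

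(ii) For $x\in S$, the Neumann series shows that $F'(x)G(x)$ has an inverse of norm at most $1/(1-\varepsilon(x))$. So the injective operator $F'(x)$ is also onto, and $F'(x)^{-1}=G(x)[F'(x)G(x)]^{-1}$. Define

$$H(x)=(1-\varepsilon(x))F'(x)^{-1}\quad(x\in S),\qquad H(x)=0\quad(x\in D\setminus S).$$

Then $H$ satisfies (2.2) with the same constants as $G$, and in addition

$$\|H(x)F'(x)-I\|\le\varepsilon(x). \tag{2.9}$$

By (i), the sequence $z_0=x_0$, $z_{n+1}=z_n-H(z_n)F(z_n)$ converges to a solution $z^*$, and $\|F(z_n)\|\le t_n$. We show that every solution $y\in D\cap\overline U(x_0,r_0)$ equals $z^*$.

The numbers $\lambda_n=\frac{ca}{1+p}r_0^p+bt_n^q$ are nonincreasing and at most $1$. Apply (2.7) and (2.9) to the identity

$$z_{n+1}-y=H(z_n)[F(y)-F(z_n)-F'(z_n)(y-z_n)]+[I-H(z_n)F'(z_n)](z_n-y).$$

By induction, $\|z_{n+1}-y\|\le\lambda_n\|z_n-y\|\le r_0$. If $\lambda_1<1$, this gives $y=z^*$.

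Otherwise $\lambda_0=\lambda_1=1$. Then $t_0>0$ by hypothesis, and $p>0$ because $\lambda_0=\theta$ when $p=0$. Hence $t_1^q<t_0^q$, which forces $b=0$. Put $m=(y+z^*)/2$ and $h=(y-z^*)/2$, so that $\|h\|\le r_0/2$ and $H(m)F'(m)=I$. Subtracting the expansions (2.7) of $F(m+h)=0$ and $F(m-h)=0$ about $m$, we get

$$\|h\|\le c\|F'(m)h\|\le\frac{ca}{1+p}\|h\|^{1+p}\le2^{-p}\|h\|.$$

So $y=z^*$ in this case too. $\square$

**Remark 2.2.** We compare Theorem 2.1 with [1, Theorem 2.1], which is written in terms of

$$d^p=\kappa,\qquad\alpha=dt_0,\qquad\beta=\frac c{d(1-\alpha^{1+p})},\qquad r=\frac{c\alpha}d+\beta\alpha^{1+p},$$

with $d>0$. Its hypotheses are (2.1), (2.2), $\alpha<1$ and $\overline U(x_0,r)\subseteq D$. It asserts that the iterates stay in $\overline U(x_0,r)$ and converge to a solution $x^*$, that the first estimate in (2.5) holds, and that

$$\|F(x_n)\|\le\frac{\alpha^{(1+p)^n}}d,\qquad\|x_n-x^*\|\le\beta\alpha^{(1+p)^n}\qquad(n\ge0). \tag{2.10}$$

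It also asserts uniqueness in every ball $\overline U(x_0,r_0)\subseteq D$ for which $r_0\ge r$ and (2.6) holds.

Let $p>0$. Then $\theta=\alpha^p$, so the two smallness conditions agree. Also $t_n=\alpha^{(1+p)^n}/d$, which is the printed residual bound. For $k\ge n$ we have $t_{k+1}\le\alpha^{p(1+p)^n}t_k$, and therefore

$$\rho_n\le\frac cd\cdot\frac{\alpha^{(1+p)^n}}{1-\alpha^{p(1+p)^n}},\qquad\rho_0=\frac{c\alpha}d+\rho_1.$$

This has two consequences.

(a) For $p=1$ we get $\rho_n\le\beta\alpha^{2^n}$ for $n\ge1$, and $\rho_0\le r$. So the printed hypotheses imply all the printed conclusions except uniqueness and the error bound at $n=0$.

(b) For $0<p\le1$, all the printed conclusions except uniqueness hold once $\beta$ is replaced by $c/(d(1-\alpha^p))$, both in $r$ and in (2.10). In particular, the R-order of convergence is at least $1+p$.

For $p=0$, the relation $d^p=\kappa$ forces $\kappa=1$ and leaves $d$ undetermined. Condition (2.4) requires $\kappa<1$ instead and gives linear convergence.

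The injectivity hypothesis in (ii) is automatic if $\dim X=\dim Y<\infty$, since $F'(x)$ is onto for $x\in S$. The following supplement shows that in general it need only be checked at $x_0$, and that it cannot be dispensed with.

**Theorem 2.3.** *Assume (2.1)–(2.4).*

(i) *The conclusion of Theorem 2.1(ii) holds, for the same $r_0$, if injectivity is assumed only for $F'(x_0)$.*

(ii) *If $p>0$, $F'(x_0)$ is not injective, and $x^*$ is an interior point of $D$, then $x^*$ is not an isolated solution.*

*Proof.* Let $C$ be the connected component of $S$ containing $x_0$; note that $\varepsilon(x_0)\le\theta<1$. As in (2.8),

$$\|F(x_n+s(x_{n+1}-x_n))\|\le(1-s)t_n+st_{n+1}\le t_0\qquad(0\le s\le1).$$

So the iterates and their limit lie in $C$, for any $G$ satisfying (2.2).

For $x\in S$, the preceding proof shows that injectivity of $F'(x)$ is equivalent to invertibility, which is an open condition on $x$. It is also equivalent to the closed condition

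$$(1-\varepsilon(x))\|w\|\le c\|F'(x)w\|\quad\text{for all }w\in X.$$

Hence $F'$ is injective either everywhere or nowhere on $C$.

(i) Take $H=(1-\varepsilon)(F')^{-1}$ on $C$ and $H=G$ elsewhere. Then $H$ satisfies (2.2) on $D$ and (2.9) on $C$. The uniqueness proof uses (2.9) only at the points $z_n\in C$, and at $m$ when $b=0$, in which case $C=D$. It therefore applies unchanged.

(ii) Since $x^*\in C$, there is $w\ne0$ with $F'(x^*)w=0$. Then $\|F(x^*+sw)\|=o(s)$ as $s\downarrow0$. For the starting point $x^*+sw$, the quantities in (2.4) satisfy $\theta\to0$ and $\rho_0\le ct_0/(1-\theta)=o(s)$. For small $s$, Theorem 2.1(i) thus gives a solution within $o(s)$ of $x^*+sw$. These solutions differ from $x^*$ and tend to it. $\square$

**Remark 2.4.** The following examples show why the printed statement has to be changed.

(a) *Sharpness, and failure of the printed bounds and of uniqueness.* Let $D=X=\mathbb R^2$ with the maximum norm, $Y=\mathbb R$, $0<p\le1$ and $0<\alpha<1$. Put

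$$F(u,v)=u,\qquad G(u,v)s=\big((1-\min\{1,|u|\}^p)s,\,-s\big),\qquad x_0=(\alpha,0).$$

The hypotheses of [1] and of Theorem 2.1(i) hold with $q=p$, $a=0$ and $b=c=d=1$. The iterates are

$$x_n=(t_n,\ t_0+\dots+t_{n-1}),\qquad x^*=(0,\rho_0),$$

so every estimate in (2.5) is an equality. Hence no smaller error bound, and no smaller radius containing the iterates, can have the form $c/d$ times a function of $p$, $\alpha$ and $n$.

In this example

$$\|x_0-x^*\|>\alpha+\alpha^{1+p}+\alpha^{(1+p)^2},$$

whereas $\beta\alpha=\alpha+O(\alpha^{2+p})$ and $r=\alpha+\alpha^{1+p}+O(\alpha^{2+2p})$ as $\alpha\to0$. For small $\alpha$, the error bound in (2.10) therefore fails at $n=0$. If $p<1$, then $(1+p)^2<2+2p$, and for small $\alpha$ the iterates also leave $\overline U(x_0,r)$. Uniqueness fails because every point $(0,v)$ is a solution and (2.6) holds for every $r_0$. With $p=0$ and $d=1$, the same formulas satisfy the printed hypotheses and give the divergent sequence $x_n=(\alpha,n\alpha)$.

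These failures can be located in [1]. Its estimates (2.17) and (2.19) use invalid comparisons of exponents, such as $(1+p)^k\ge(1+p)k$, which is false for $k=2$ and $p<1$. Its estimate (2.21) applies the hypothesis on $F'G-I$ to $GF'-I$.

(b) *The printed hypotheses do not imply existence.* Let $X=Y=\mathbb R$ and

$$D=[\tfrac14,\tfrac34],\qquad F(x)=x,\qquad G(x)=1-x^{1/10},\qquad x_0=\tfrac12.$$

Take $p=q=\frac1{10}$, $a=0$ and $b=1$. Since $0<G(x)\le1-4^{-1/10}\le\frac{\ln4}{10}<\frac16$, we may take $c=\frac16$. Then $d=1$, $\alpha=\frac12$ and $r<\frac16(\frac12+1)=\frac14$. Thus $\overline U(x_0,r)\subseteq D$, but $F$ has no zero in $D$.

(c) *Strictness in (2.6) is needed when $t_0=0$.* Let $F(x)=x-x^2$ on $\mathbb R$ and $x_0=0$. Put $G=F'$ on $[0,1]$ and $G=1/F'$ elsewhere. Since $(F')^2-1=-4F$, conditions (2.1) and (2.2) hold with $p=q=c=1$, $a=2$ and $b=4$, and $F'$ does not vanish on $S$. The radius $r_0=1$ gives equality in (2.6), and $\overline U(0,1)$ contains the two solutions $0$ and $1$.
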